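\documentclass{llncs}

\usepackage[letterpaper,margin=1.4in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\boA}{\mathbf{A}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vars}{\mathit{var}}
\newcommand{\tw}{\mathit{tw}}
\newcommand{\ew}{\mathit{ew}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\prv}{\mathit{prev}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\coWone}{\mathrm{coW}[1]}
\newcommand{\WP}{\mathrm{W}[\mathrm{P}]}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\ECSP}{\mathrm{ECSP}}
\newcommand{\EXT}{\mathrm{EXT}}
\newcommand{\DM}{\mathtt{DM}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\Next}{\mathtt{NextSolution}_{\DM}}

\begin{document}

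\title{Beyond Minor-Closed Classes:\\
Structural Tractability of Enumerating Projected CSP Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study the problem of listing the solutions of a CSP instance, projected on an
arbitrary set of output variables, when the left-hand structure belongs to a
recursively enumerable class of bounded arity. Assuming $\FPT\neq\Wone$, Greco and
Scarcello proved that a class closed under minors admits polynomial delay exactly
when its treewidth is bounded. We go beyond minor-closed classes in two ways.
First, with no closure assumption, we obtain a dichotomy for \emph{memoryless}
algorithms, which compute each solution from the previous one, in an order of their
own choice. The criterion is bounded \emph{extension width}, a condition strictly
weaker than bounded treewidth. The lower bound assumes $\FPT\neq\Wone$ if the
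algorithm can also step backwards, and $\coWone\not\subseteq\WP$ otherwise.
Second, for unrestricted algorithms and assuming $\FPT\neq\Wone$, a tractable class
has polylogarithmic treewidth as soon as its Gaifman graphs are closed under
subgraphs, and bounded treewidth if they are closed under topological minors.
Logarithmic treewidth does occur in a tractable subgraph-closed class.
Unrestricted algorithms on arbitrary classes remain unclassified. We show that
neither of the two widths is the criterion there.
\end{abstract}

\section{Introduction}

\subsection{Constraint Satisfaction and Structural Restrictions}

An instance of the \emph{constraint satisfaction problem} (CSP) consists of two
finite relational structures $\A$ and $\B$, and its solutions are the homomorphisms
from $\A$ to $\B$. A structural restriction confines $\A$ to a class $\boA$ and
leaves $\B$ free.

For the decision problem such restrictions are well understood. If $\boA$ is
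recursively enumerable and has bounded arity, and $\FPT\neq\Wone$, then satisfiability
can be decided in polynomial time precisely when the cores of the structures in $\boA$
have bounded treewidth~\cite{DKV02,G07}. For hypergraph classes of unbounded arity,
fixed-parameter tractability is governed by submodular width, under the Exponential
Time Hypothesis (ETH)~\cite{M13}. Many of the polynomial-time algorithms enforce
local consistency on a family of subproblems, and \emph{tree
projections}~\cite{GoS84,GS10a} describe when this is enough.

\subsection{Enumeration with Arbitrary Output Variables}

In the enumeration problem $\ECSP(\boA)$, the input also contains an arbitrary set
$O$ of variables, and one has to list the restrictions to $O$ of all solutions. The
usual goal is to do this \emph{with polynomial delay} (WPD)~\cite{JYP88}.

Bulatov, Dalmau, Grohe, and Marx~\cite{BDGM09} showed that bounded treewidth is
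sufficient. They found larger tractable classes for the case where every variable is
output, but also showed that their condition does not survive projection. Greco and
Scarcello~\cite{GS10}, whose paper is our starting point, extended the algorithm to
tree projections and proved a converse: \emph{if $\FPT\neq\Wone$ and $\boA$ is
recursively enumerable, has bounded arity, and is closed under minors, then
$\ECSP(\boA)$ is solvable WPD if, and only if, $\boA$ has bounded treewidth.} They
offered this as evidence that bounded treewidth is necessary in general. Later work
has mostly fixed the output variables and asked for finer time
bounds~\cite{BS19,BFW26}. When relation symbols may occur in several constraints,
even individual queries resist classification in that setting~\cite{CS23}.

Minor-closure is used in~\cite{GS10} to find a grid, which becomes rigid once its four
corners are output. Four output variables have polynomially many assignments, so a
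reduction can wait for the enumeration to end. In a general class, hardness may
appear only with unboundedly many output variables. A difficult solution may then be
hidden among a great number of others. This raises three questions.

\smallskip
(\emph{Which width?}) Mengel and Skritek~\cite{MS17} classified the problem of
deciding whether a given assignment to a set $S$ of variables extends to a solution.
Their criterion is the treewidth of the \emph{extension core}, obtained by taking the
core with $S$ held fixed and then deleting $S$. We call the maximum of this treewidth
over all $S$ the \emph{extension width} of $\A$. An extension test yields an
enumeration algorithm by standard backtracking. Our main concern is the converse.

\smallskip
(\emph{Which algorithms?}) An algorithm is \emph{memoryless} if it computes the next
solution, in polynomial time, from the instance and the last solution alone. This is
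the notion behind the class NextP, see~\cite[Section~4.2]{S23}. We call it
\emph{two-way} if the preceding solution can be computed as well. No order of the
solutions is prescribed. The backtracking algorithms of~\cite{GS10} can be run in
this fashion.

\smallskip
(\emph{How much closure?}) If only subgraphs may be taken, large treewidth provides a
subdivided wall rather than a grid. The lengths of its paths are not under our
control, and a long path may fold onto shorter ones. It is thus unclear whether any
bound on treewidth remains.

\subsection{Contribution}

Classes are recursively enumerable and, unless we say otherwise, have bounded arity.

\paragraph{Arbitrary classes, memoryless algorithms:}
\begin{description}
\item[(1)] Assuming $\FPT\neq\Wone$, the problem $\ECSP(\boA)$ has a two-way
memoryless algorithm if, and only if, $\boA$ has bounded extension width. Assuming
$\coWone\not\subseteq\WP$, the same holds for all memoryless algorithms
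(Theorem~\ref{thm:main}). No closure property is needed. The key step turns a
successor function for an \emph{unknown} order into an extension test
(Theorem~\ref{thm:reduction}).
\item[(2)] The upper bound holds in the framework of tree projections, for any arity,
and has a variant that returns certificates. It covers strictly more instances than
the conditions of~\cite{GS10} (Theorem~\ref{thm:alg}).
\item[(3)] For unbounded arity and under ETH, the two-way dichotomy has a
fixed-parameter counterpart based on submodular width (Corollary~\ref{cor:subw}).
\end{description}

\paragraph{Unrestricted algorithms:}
\begin{description}
\item[(1)] Assume $\FPT\neq\Wone$, and let $\ECSP(\boA)$ be solvable WPD, or just in
output-polynomial time. If the Gaifman graphs of $\boA$ are closed under
\emph{subgraphs}, then their treewidth is polylogarithmic in their number of
vertices. If they are closed under \emph{topological} minors, then it is bounded
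(Theorem~\ref{thm:closed}). The theorem of~\cite{GS10} quoted above is a special case.
\item[(2)] There is a subgraph-closed class that is solvable WPD and contains
structures with $n$ variables and treewidth $\Omega(\log n)$
(Proposition~\ref{prop:log}). So the polylogarithmic bound is optimal up to its
exponent, and bounded treewidth is not necessary even for such classes.
\item[(3)] We do not classify unrestricted polynomial delay on arbitrary classes. We
show that it is achievable on a class of unbounded extension width and that, under
ETH, it differs from output-polynomial time (Proposition~\ref{prop:sun}).
\end{description}

\section{Preliminaries: Structures, Cores, and Enumeration}\label{sec:prelim}

Structures are finite and nonempty, and their relations are listed explicitly. The
universe of $\A$ is $A$, and $\size{\A}$ counts its symbols, elements, and tuple
entries. An \emph{atom} of $\A$ is a pair $\tau=(R,t)$ with $t\in R^\A$, and
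$\vars(\tau)$ is the set of entries of $t$. A map into $B$ \emph{satisfies} $\tau$ if
it sends $t$ into $R^\B$. A homomorphism is a map that satisfies all atoms. We write
$h[S]$ for the restriction of $h$ to $S$, and $\A^\B[S]$ for the set of restrictions
to $S$ of the homomorphisms from $\A$ to $\B$. A map \emph{fixes} a set if it is the
identity on it.

The hypergraph $\HG_\A$ has node set $A$, and its edges are the sets $\vars(\tau)$ and
all singletons. Removing $S$ from the node set and from every edge, and discarding
empty edges, gives $\HG_\A-S$. The \emph{Gaifman graph} $G_\A$ joins two distinct
elements if they share an atom, and $\tw(\A)$ is its treewidth. The empty graph has
treewidth $0$.

A \emph{retract} of $\A$ is the substructure induced by the image of an idempotent
endomorphism. A retract of a retract is again a retract. An \emph{$S$-core} of $\A$
is a smallest retract containing $S$. Every self-map of a finite set has an idempotent
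power, and an injective endomorphism is an automorphism. From this one gets the
following standard facts.
\begin{description}
\item[(F1)] If $\CC$ is a retract of $\A$ and $S\subseteq C$, then
$\CC^\B[S]=\A^\B[S]$, and every $S$-core of $\CC$ is an $S$-core of $\A$.
\item[(F2)] Every endomorphism of an $S$-core that fixes $S$ is an automorphism. Any
two $S$-cores of $\A$ are isomorphic by a map that fixes $S$.
\end{description}

\begin{definition}\em
For $S\subseteq A$, let $\ew(\A,S)$ be the treewidth of $G_\CC-S$, where $\CC$ is an
$S$-core of $\A$. The \emph{extension width} of $\A$ is
$\ew(\A)=\max_{S\subseteq A}\ew(\A,S)$.
\end{definition}

\begin{example}\label{ex:clique}
Clearly $\ew(\A)\leq\tw(\A)$. Let $\A$ have the single relation $A\times A$. Every
nonempty set induces a retract, so $\ew(\A)=0$, while $\tw(\A)=|A|-1$.
\end{example}

An instance of $\ECSP(\boA)$ is a triple $(\A,\B,O)$ with $\A\in\boA$ and
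$O\subseteq A$. The task is to list, without repetitions, the members of $\A^\B[O]$,
which from now on are called its \emph{solutions}. An algorithm runs in
\emph{output-polynomial time} if its total time is polynomial in the sizes of input
and output. It runs WPD if the time before the first output, between two outputs, and
after the last one is polynomial in the input size. In the \emph{ordered} version of
the problem, the input also gives a linear order of $O$ and, for each variable in
$O$, a linear order of $B$. The solutions must then appear in the resulting
lexicographic order.

\begin{definition}\label{def:memoryless}\em
A \emph{memoryless algorithm} for $\ECSP(\boA)$ is a deterministic polynomial-time
algorithm that, given an instance $(\A,\B,O)$ and $y\in\A^\B[O]\cup\{\bot\}$, returns
a value $\nxt(y)$, in such a way that for each instance $\nxt$ permutes
$\A^\B[O]\cup\{\bot\}$ in a single cycle. It is \emph{two-way} if the inverse
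permutation $\prv$ is computable in polynomial time, too.
\end{definition}

The symbol $\bot$ marks both the start and the end of the list. Iterating $\nxt$ from
$\bot$ solves the problem WPD in polynomial space. Note that nothing is required when
$y$ is not a solution.

The \emph{extension problem} $\EXT(\boA)$ asks, given $\A\in\boA$, $\B$,
$S\subseteq A$, and $g:S\to B$, whether $g\in\A^\B[S]$. Its parameter is $\size{\A}$.
By \emph{fpt time} we mean $f(k)\,n^{O(1)}$, where $k$ is the parameter, $n$ is the
input size, and $f$ is computable. The class $\WP$ consists of the problems accepted
nondeterministically in fpt time with at most $f(k)\log n$ guessed bits~\cite{FG06}.
Thus $\coWone\not\subseteq\WP$ says that the absence of a $k$-clique has no
certificates of $f(k)\log n$ bits that can be checked in fpt time. This is a
parameterized analogue of $\mathrm{NP}\neq\mathrm{coNP}$, and it implies
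$\FPT\neq\Wone$.

\section{Views, Tree Projections, and the Extension Problem}\label{sec:views}

\subsection{Testing Extensions by Local Consistency}

We use the framework of~\cite{GS10}. A \emph{view} for $(\A,\B)$ consists of a scope
$V\subseteq A$ and a set of maps $V\to B$ that includes $\A^\B[V]$. A
\emph{decomposition method} $\DM$ computes in polynomial time a family of views whose
scopes depend on $\A$ only. The scopes form a hypergraph $\HG_\V$. For each atom
$\tau$ the family has a \emph{base view}, with scope $\vars(\tau)$, whose maps all
satisfy $\tau$. For each variable $X$ it has a \emph{domain view}, with scope $\{X\}$.
The method $\tw_k$ adds, for each set of at most $k+1$ variables, the view of all maps
from that set to $B$.

A hypergraph is \emph{acyclic} if its edges can be arranged in a tree, called a join
tree, so that the edges containing any given node form a subtree. A \emph{tree
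projection} of $(\HG_1,\HG_2)$ is an acyclic hypergraph $\HG_a$ such that each edge of
$\HG_1$ lies in an edge of $\HG_a$, and each edge of $\HG_a$ lies in an edge of
$\HG_2$.

\begin{definition}\em
A set $S\subseteq A$ is \emph{extension-covered} through $\DM$ if
$(\HG_\CC-S,\HG_\V)$ has a tree projection for some $S$-core $\CC$ of $\A$.
\end{definition}

The set $A$ is always extension-covered. If $\ew(\A,S)\leq k$, then $S$ is
extension-covered through $\tw_k$, since the bags of a tree decomposition of $G_\CC-S$
of width at most $k$ form a tree projection.

For $g:S\to B$, the procedure $\Test(g)$ first removes from the domain view of each
$X\in S$ all values other than $g(X)$. Then it enforces generalized arc consistency:
as long as possible, it deletes a map from a view if some other view has no map
agreeing with it on their common variables. It accepts if no view becomes empty. This
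takes polynomial time.

\begin{lemma}\label{lem:test}
If $g\in\A^\B[S]$, then $\Test(g)$ accepts. If $S$ is extension-covered through
$\DM$, the converse holds as well.
\end{lemma}

\begin{proof}
The restrictions of a homomorphism extending $g$ are never deleted, which gives the
first claim.

Suppose that $\Test(g)$ accepts, and let $\HG_a$ be a tree projection of
$(\HG_\CC-S,\HG_\V)$ for an $S$-core $\CC$. Assign to each edge of $\HG_a$ a view whose
scope contains it. Going down a join tree and using consistency at each step, we
obtain a map $f$ on the nodes of $\HG_a$ that agrees, on each edge, with a surviving
map of the assigned view.

Let $\tau$ be an atom of $\CC$. The set $\vars(\tau)\setminus S$ is empty or lies in an
edge of $\HG_a$. So some surviving map in the base view of $\tau$ agrees with $f$ on
this set. By consistency with the domain views, the same map agrees with $g$ on
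$\vars(\tau)\cap S$. Hence $g\cup f[C\setminus S]$ is a homomorphism from $\CC$ to
$\B$, and (F1) gives $g\in\A^\B[S]$. \qed
\end{proof}

\subsection{Hardness of Testing Extensions}

For a class $\mathbf{H}$ of hypergraphs, an instance of $\CSP(\mathbf{H})$ consists of
$\HG\in\mathbf{H}$, a set $D$, and a nonempty set $P_E$ of maps $E\to D$ for each edge
$E$. It asks for a map $f$ on the nodes with $f[E]\in P_E$ for all $E$. The parameter
is the size of $\HG$. Let $\mathbf{H}$ be recursively enumerable. We use two known
theorems.
\begin{itemize}
\item If $\mathbf{H}$ has bounded edge size and unbounded treewidth, then
$\CSP(\mathbf{H})$ is $\Wone$-hard under many-one fpt reductions~\cite{G07}.
\item If $\mathbf{H}$ has bounded submodular width, then $\CSP(\mathbf{H})$ is solvable
in fpt time. Otherwise it is not, unless ETH fails~\cite{M13}.
\end{itemize}
The next statement is essentially due to Mengel and Skritek~\cite{MS17}. We prove it
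in the form that we need.

\begin{proposition}\label{prop:hard}
Let $\mathbf{P}$ be a recursively enumerable class of pairs $(\A,S)$ with
$S\subseteq A$, and let $\mathbf{H}$ be the class of the hypergraphs $\HG_\CC-S$ of
their $S$-cores $\CC$. Then $\CSP(\mathbf{H})$ has a many-one fpt reduction to the
extension problem for the pairs in $\mathbf{P}$. In particular, the latter is
$\Wone$-hard if $\mathbf{P}$ has bounded arity and $\ew(\A,S)$ is unbounded on
$\mathbf{P}$.
\end{proposition}

\begin{proof}
Given an instance, enumerate $\mathbf{P}$ until a pair $(\A,S)$ appears whose
hypergraph $\HG_\CC-S$ is the given one. Let $B$ consist of $S$ and of the pairs
$(X,d)$ with $X\in C\setminus S$ and $(X\mapsto d)\in P_{\{X\}}$. Consider an atom
$\tau=(R,t)$ of $\CC$, and put $E=\vars(\tau)\setminus S$. If $E=\emptyset$, put $t$ in
$R^\B$. Otherwise, for each $f\in P_E$, replace every $X\in E$ in $t$ by $(X,f(X))$,
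and put the result in $R^\B$ if its entries belong to $B$. Forgetting second
components is a homomorphism $\pi:\B\to\CC$.

A solution $f$ of the instance gives a homomorphism $\CC\to\B$ that fixes $S$, namely
$X\mapsto(X,f(X))$ outside $S$. Conversely, let $h:\CC\to\B$ fix $S$. By (F2),
$e=\pi\circ h$ is an automorphism. Then $h\circ e^{-1}$ has the form
$X\mapsto(X,f(X))$ outside $S$, and this $f$ is a solution. By (F1), the instance is
therefore satisfiable exactly when the identity on $S$ belongs to $\A^\B[S]$. \qed
\end{proof}

\section{Memoryless Enumeration over Arbitrary Classes}\label{sec:memoryless}

\subsection{Computing the Next Solution}

Let $A=\{X_1,\dots,X_n\}$ and $O=\{X_1,\dots,X_m\}$, put $S_j=\{X_1,\dots,X_j\}$, and
fix an order of $B$ for each variable. Figure~\ref{fig:next} shows one step of the
backtracking scheme of~\cite{GS10}, written so that it needs the last solution only.
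What is new in Theorem~\ref{thm:alg} is the condition for its correctness.

\begin{figure}[t]
\centering
\fbox{\parbox{0.9\textwidth}{
\textbf{Input}: an instance $(\A,\B,O)$, an element $y\in\A^\B[O]\cup\{\bot\}$, and a
depth $r\in\{m,n\}$.
\begin{enumerate}
\item \textbf{if} $y=\bot$: let $g$ be the empty map, and \textbf{return} $\bot$ if
$\Test(g)$ rejects.
\item \textbf{if} $y\neq\bot$: find the largest $i\leq m$, and for it the least
$b>y(X_i)$, such that $\Test$ accepts $g=y[S_{i-1}]\cup\{X_i\mapsto b\}$;
\textbf{return} $\bot$ if there is none.
\item \textbf{while} $g$ has domain $S_j$ with $j<r$: add $X_{j+1}\mapsto b$ to $g$,
for the least $b$ such that $\Test$ accepts the result; \textbf{return} ``failure'' if
there is none.
\item \textbf{return} $g$.
\end{enumerate}}}
\caption{\textbf{Algorithm} $\Next$.}\label{fig:next}
\end{figure}

\begin{theorem}\label{thm:alg}
$\Next$ runs in polynomial time. Let $y^+$ be the solution that follows $y$
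lexicographically (the first one, if $y=\bot$), or $\bot$ if there is none.
\begin{enumerate}
\item[(1)] If $S_0,\dots,S_m$ are extension-covered through $\DM$, then at depth $m$
the algorithm returns $y^+$.
\item[(2)] On every instance, at depth $n$, it returns $\bot$ only if $y^+=\bot$, and
any map that it returns is a homomorphism extending $y^+$. It fails only if some $S_j$
is not extension-covered through $\DM$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $O(n|B|)$ calls to $\Test$. Every map $O\to B$ that the algorithm skips has
a rejected prefix, and so is not a solution by Lemma~\ref{lem:test}. Hence an answer
$\bot$ is correct, and an answer $g$ has $g[O]=y^+$ whenever $g$ extends to a
homomorphism. A returned $g$ was accepted by $\Test$, so it does extend if $S_r$ is
extension-covered. This is assumed in (1) and automatic in (2). Finally, at a failure,
some map on $S_j$ with $j<r$ is accepted while all its extensions to $S_{j+1}$ are
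rejected. That map is not in $\A^\B[S_j]$, so $S_j$ is not extension-covered. \qed
\end{proof}

Reversing the orders of $B$ yields the preceding solution. For comparison, the
condition used in~\cite{GS10} is that $(\A,O)$ be \emph{tp-covered}: the pair
$(\HG_\CC,\HG_\V)$ has a tree projection for some $O$-core $\CC$. By (F1), every
$S\subseteq O$ is then extension-covered. Their algorithm with certificates requires
this for $O=A$. Example~\ref{ex:clique} with $\DM=\tw_k$ shows that the conditions of
Theorem~\ref{thm:alg} are strictly weaker.

\subsection{From Successors to Extension Tests}

Suppose that we have $\nxt$ and $\prv$, and want to know whether a map $z$ is a
solution. We may apply $\nxt$ to $z$ regardless. If we reach a map $y$ whose status we
can determine, we are done: if $y$ is not a solution, neither is $z$, and if it is,
we walk back from $y$ and see whether we meet $z$. We have no control over $y$.
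Therefore we build a right-hand structure in which \emph{all} candidates, except for a
number bounded in terms of $\A$, are easier to test than $z$.

The first step splits an extension problem into rigid parts. For $K\subseteq C$, let
$N(K)$ be the set of vertices outside $K$ with a neighbor in $K$ in $G_\CC$.

\begin{definition}\em
A \emph{piece} is a pair $(\CC,K)$, where $K\subseteq C$ is nonempty and connected in
$G_\CC$, such that
\begin{description}
\item[(P1)] every endomorphism of $\CC$ that fixes $C\setminus K$ is an automorphism;
\item[(P2)] every endomorphism of $\CC$ that fixes $K\cup N(K)$ is an automorphism.
\end{description}
Let $g$ be a map into a structure $\D$, defined at least on $N(K)$. A \emph{filling}
of $g$ in the piece is a map $f:K\to D$ such that $g[N(K)]\cup f$ satisfies all atoms
of $\CC$ that meet $K$.
\end{definition}

\begin{lemma}\label{lem:split}
From a structure $\CC$ and $S\subseteq C$ one can compute at most $|C\setminus S|$
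pieces $(\CC_i,K_i)$ with the following properties. Each $\CC_i$ is a retract of $\CC$,
with $K_i\subseteq C\setminus S$ and, in $\CC_i$, $N(K_i)\subseteq S$. For every $\D$,
a map $g:S\to D$ is in $\CC^\D[S]$ if, and only if, it satisfies the atoms of $\CC$
lying within $S$ and has a filling in every piece.
\end{lemma}

\begin{proof}
Let $\CC'$ be an $S$-core of $\CC$, and let the $K_i$ be the components of
$G_{\CC'}-S$. With neighborhoods taken in $\CC'$, let $\CC_i$ be a
$(K_i\cup N(K_i))$-core of $\CC'$. Retracts are induced substructures, so $\CC_i$ and
$\CC'$ have the same atoms meeting $K_i$. Every atom of $\CC'$ lies within $S$ or meets
exactly one $K_i$. With (F1), this gives the equivalence.

Property (P2) holds by (F2). For (P1), let $e$ be an endomorphism of $\CC_i$ that
fixes $C_i\setminus K_i$, and extend it by the identity to $C'$. The extension is an
endomorphism of $\CC'$, because all atoms meeting $K_i$ belong to $\CC_i$. It fixes
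$S$, so it is injective by (F2). Hence $e$ is injective. \qed
\end{proof}

Call an endomorphism $e$ \emph{full at $v$} if every atom containing $e(v)$ is the
image under $e$ of an atom containing $v$. The next lemma is a relative of the fact
that locally surjective endomorphisms of finite connected graphs are automorphisms
(see~\cite{FK08}).

\begin{lemma}\label{lem:full}
Let $(\CC,K)$ be a piece, and let $e$ be an endomorphism of $\CC$ such that
$e(K)\subseteq K$ and $e$ is full at every $v\in K$. Then
$e(C\setminus K)=C\setminus K$.
\end{lemma}

\begin{proof}
The two hypotheses on $e$ are preserved under composition, so they hold for an
idempotent power $r=e^j$ with $j\geq1$. The map $r$ fixes $r(K)$, a nonempty subset of
$K$. If $r$ fixes $v\in K$, then every atom containing $v$ is an image under $r$, so
$r$ fixes all neighbors of $v$. Since $K$ is connected, $r$ fixes $K\cup N(K)$. By
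(P2), $r$ is injective, and hence so is $e$. Thus $e$ permutes $K$, and therefore also
$C\setminus K$. \qed
\end{proof}

We come to the construction. Fix a piece $(\CC,K)$, a structure $\D$, and a map
$g:N(K)\to D$. Put $O=C\setminus K$. The structure $\B$ has the vocabulary of $\CC$ and
three disjoint kinds of elements:
\begin{itemize}
\item the elements of $O$;
\item a \emph{real} element $(v,d)$ for each $v\in K$ and $d\in D$;
\item a \emph{joker} $[v,\sigma]$ for each $v\in K$ and each atom $\sigma$ of $\CC$
containing $v$.
\end{itemize}
Let $\pi:B\to C$ fix $O$ and send $(v,d)$ and $[v,\sigma]$ to $v$. A tuple
$b=(b_1,\dots,b_s)$ belongs to $R^\B$ if, and only if, $\sigma=(R,\pi(b))$ is an atom
of $\CC$ and
\begin{description}
\item[(B1)] no entry of $b$ is a joker with second component $\sigma$;
\item[(B2)] if $\sigma$ meets $K$, then there is $(d_1,\dots,d_s)\in R^\D$ such that
$d_i=g(b_i)$ whenever $b_i\in O$, and $b_i=(\pi(b_i),d_i)$ whenever $b_i$ is real.
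\end{description}
Thus $[v,\sigma]$ can stand for any value of $v$, in every atom but $\sigma$. The map
$\pi$ is a homomorphism from $\B$ to $\CC$. Let $W$ be the set of elements of $\B$ that
are not real. It does not depend on $\D$. The number of tuples arising from one atom
and one tuple of $\D$ is bounded in terms of $\CC$. So $\size{\B}\leq
f_0(\size{\CC})\cdot\size{\D}$ for a computable nondecreasing $f_0$, and $\B$ can be
built in fpt time.

\begin{lemma}\label{lem:gadget}
Let $z:O\to B$ be the identity on $O$.
\begin{enumerate}
\item[(1)] $z\in\CC^\B[O]$ if, and only if, $g$ has a filling in $(\CC,K)$.
\item[(2)] Let $y:O\to B$ with $y(O)\not\subseteq O$. Then $y\in\CC^\B[O]$ if, and only
if, there are $v\in K$ and $w\in W$ such that
$y\cup\{v\mapsto w\}\in\CC^\B[O\cup\{v\}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $f$ is a filling, then $v\mapsto(v,f(v))$ extends $z$ to a homomorphism.
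Conversely, let $h:\CC\to\B$ extend $z$. By (P1), $e=\pi\circ h$ is an automorphism.
So $h'=h\circ e^{-1}$ is a homomorphism that extends $z$, and $\pi\circ h'$ is the
identity. If $h'(v)$ were a joker $[v,\sigma]$, the image of $\sigma$ under $h'$ would
violate (B1). Hence $h'(v)=(v,f(v))$ for all $v\in K$ and some map $f$. By (B2), $f$ is
a filling.

(2) The ``if'' part is immediate. For the other part, let $h:\CC\to\B$ extend $y$, and
put $e=\pi\circ h$. Since $y(O)\not\subseteq O$, the endomorphism $e$ sends an element
of $O$ into $K$. By Lemma~\ref{lem:full}, there is $v\in K$ such that $e(v)\notin K$ or
$e$ is not full at $v$.

If $e(v)\notin K$, then $h(v)\in O\subseteq W$, and we take $w=h(v)$. Otherwise
$e(v)\in K$, and some atom $\sigma$ containing $e(v)$ is not the image of any atom
containing $v$. Change the value of $h$ at $v$ to $w=[e(v),\sigma]$. This leaves
$\pi\circ h$ and $h[O]$ unchanged, and only affects the atoms $\tau$ that contain $v$.
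For these, (B1) still holds because $e(\tau)\neq\sigma$. Also (B2) holds with the same
tuple of $\D$ as before, because jokers impose no requirement. So the new map is a
homomorphism extending $y\cup\{v\mapsto w\}$. \qed
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $\boA$ be any class of structures.
\begin{enumerate}
\item[(1)] If $\ECSP(\boA)$ has a two-way memoryless algorithm, then $\EXT(\boA)$ is
solvable in fpt time.
\item[(2)] If $\ECSP(\boA)$ has a memoryless algorithm, then some nondeterministic
fpt-time algorithm, guessing at most $f(\size{\A})\log n$ bits on inputs of size $n$
for a computable $f$, accepts an instance of $\EXT(\boA)$ exactly when its answer is
``no''.
\end{enumerate}
Both claims remain true if $\nxt$ and $\prv$ are allowed fpt time.
\end{theorem}

\begin{proof}
Run $\nxt$ with a clock, and replace any late or malformed answer by $\bot$. It then
sends every map $O\to B$ to such a map or to $\bot$, and is unchanged on solutions and
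on $\bot$.

Let $\A\in\boA$ be the input structure. We answer recursively all questions of the
form ``$g\in\CC_0^\D[S]$?'', where $\CC_0$ is a retract of $\A$ and $S\subseteq C_0$.
The \emph{rank} of the question is $|C_0\setminus S|$. The input is such a question,
with $\CC_0=\A$. By Lemma~\ref{lem:split}, it suffices to check the atoms within $S$
and to decide, for each of the pieces $(\CC,K)$, whether $g$ has a filling. At rank
$0$ there are no pieces.

For one piece, construct $O$, $\B$, $W$, and $z$ as above, and put
$\Sigma=\CC^\B[O]$. By Lemma~\ref{lem:gadget}(1), we must decide whether $z\in\Sigma$.
As $\CC$ is a retract of $\A$, we have $\Sigma=\A^\B[O]$. So the given algorithm, run
on the instance $(\A,\B,O)$ of $\ECSP(\boA)$, permutes $\Sigma\cup\{\bot\}$ in a single
cycle.

Let $Z$ be the set of all maps from $O$ to $O$. Compute $z_0=z$ and
$z_{i+1}=\nxt(z_i)$, up to the first $j\leq|Z|$ with $z_j\notin Z$. If $z\in\Sigma$,
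the sequence runs through distinct solutions until it reaches $\bot$. Therefore
\begin{equation}\label{eq:exit}
z\in\Sigma\quad\Longrightarrow\quad j\text{ exists and }z_j\in\Sigma\cup\{\bot\}.
\end{equation}
If $j$ exists and $z_j\neq\bot$, then by Lemma~\ref{lem:gadget}(2) we have
$z_j\in\Sigma$ exactly when one of the questions
\begin{equation}\label{eq:rec}
z_j\cup\{v\mapsto w\}\in\CC^\B[O\cup\{v\}]\,?\qquad(v\in K,\ w\in W)
\end{equation}
has a positive answer. These questions have rank $|K|-1<|C_0\setminus S|$.

\smallskip
(1) Answer the questions~(\ref{eq:rec}) recursively, if there are any. If the
conclusion of~(\ref{eq:exit}) fails, then $z\notin\Sigma$. If it holds, then
$\prv^j(z_j)$ belongs to $\Sigma\cup\{\bot\}$, and it equals $z$ if, and only if,
$z\in\Sigma$.

\smallskip
(2) We claim that $z\notin\Sigma$ if, and only if, one of the following holds:
\begin{enumerate}
\item[(a)] $j$ does not exist;
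\item[(b)] $z_j\neq\bot$, and all questions~(\ref{eq:rec}) have negative answers;
\item[(c)] $\nxt^j(u)=z_j$ for some $u\in\Sigma\cup\{\bot\}$ with $u\neq z$.
\end{enumerate}
If $z\in\Sigma$, then (\ref{eq:exit}) excludes (a) and (b). It is also impossible that
(c) holds, since $\nxt^j$ is injective on $\Sigma\cup\{\bot\}$. If $z\notin\Sigma$ and
(a) and (b) fail, then $z_j\in\Sigma\cup\{\bot\}$. Its $j$-th predecessor on the cycle
is a witness for (c). This proves the claim.

To refute a question, the nondeterministic algorithm finds a violated atom within
$S$, or guesses a piece and one of the three cases. It checks (a) directly and (b)
recursively. For (c), it takes $u=\bot$, or it guesses a map $h:C\to B$, checks that
$h$ is a homomorphism, and takes $u=h[O]$. This map costs $O(|A|\log|B|)$ bits.

\smallskip
In both algorithms the recursion has depth at most $|A|$. The number of pieces and the
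sizes of $K$, $W$, and $Z$ are bounded by a computable function of $\size{\A}$, and
hence so is the total number of questions. Each level multiplies the size of the
right-hand structure by at most $f_0(\size{\A})$. So all these structures have size at
most $f_0(\size{\A})^{|A|}\,n$, which is linear in $n$. The bounds on time and on
guessed bits follow. \qed
\end{proof}

\subsection{Tight Characterizations for Memoryless Enumeration}

\begin{theorem}\label{thm:main}
Assume $\FPT\neq\Wone$, and let $\boA$ be a recursively enumerable class of structures
of bounded arity. The following are equivalent:
\begin{enumerate}
\item[(1)] $\boA$ has bounded extension width;
\item[(2)] the ordered version of $\ECSP(\boA)$ is solvable WPD;
\item[(3)] $\ECSP(\boA)$ has a two-way memoryless algorithm.
\end{enumerate}
If $\coWone\not\subseteq\WP$, they are also equivalent to:
\begin{enumerate}
\item[(4)] $\ECSP(\boA)$ has a memoryless algorithm.
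\end{enumerate}
\end{theorem}

\begin{proof}
If the extension width is at most $k$, every set of variables is extension-covered
through $\tw_k$. So (1) implies (2), (3), and (4), by Theorem~\ref{thm:alg}.

Suppose that (1) fails. Proposition~\ref{prop:hard}, applied to all pairs $(\A,S)$ with
$\A\in\boA$, shows that $\EXT(\boA)$ is $\Wone$-hard under many-one fpt reductions.
Under (2), we decide $g\in\A^\B[S]$ in polynomial time: take $O=S$, make $g(X)$ the
least value for each $X$, and look at the first output. Under (3), we decide it in fpt
time by Theorem~\ref{thm:reduction}(1). Either way $\FPT=\Wone$. Under (4),
Theorem~\ref{thm:reduction}(2) gives $\coWone\subseteq\WP$. \qed
\end{proof}

Theorem~\ref{thm:reduction} does not use a bound on arity, so we also get the
following.

\begin{corollary}\label{cor:subw}
Assume ETH, and let $\boA$ be any recursively enumerable class of structures. Then
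$\ECSP(\boA)$ has functions $\nxt$ and $\prv$ as in Definition~\ref{def:memoryless},
computable in fpt time with parameter $\size{\A}$, if, and only if, the hypergraphs
$\HG_\CC-S$ have bounded submodular width. Here $\A$ ranges over $\boA$, $S$ over the
subsets of $A$, and $\CC$ is an $S$-core of $\A$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:reduction}(1), Proposition~\ref{prop:hard}, and
the lower bound of~\cite{M13}. For sufficiency, replace $\Test(g)$ in
Figure~\ref{fig:next} by an exact test. Compute an $S$-core $\CC$ by exhaustive search,
check the atoms within $S$, and substitute $g$ into the other atoms. What remains is a
CSP instance on $\HG_\CC-S$, which the algorithm of~\cite{M13} solves in fpt time. \qed
\end{proof}

\section{Unrestricted Enumeration Algorithms}\label{sec:unrestricted}

We now allow any order of the solutions and any amount of memory. We say that $\boA$ is
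\emph{closed under subgraphs} (or topological minors, or minors) if the class of its
Gaifman graphs is so closed, up to isomorphism and ignoring the empty graph.

\subsection{Balanced Walls}

For $k\geq2$, let $W_k$ be the following subgraph of the grid with $k$ rows and $2k$
columns. It has all horizontal edges, and it has the vertical edge from $(i,j)$ to
$(i+1,j)$ when $j\in\{1,2k\}$ or $i+j$ is even. This graph is planar, and its degrees
are $2$ and $3$. Contracting the edges from $(i,2j-1)$ to $(i,2j)$ gives the
$k\times k$ grid, so its treewidth is at least $k$.

A subdivision of $W_k$ is \emph{balanced} if, for some real $L>0$, every edge is
replaced by a path of length between $L$ and $(1+\frac1{2k})L$. The shortest-path
argument used for grids in~\cite{GS10} applies to these graphs.

\begin{lemma}\label{lem:rigid}
Let $G_\A$ be a balanced subdivision of $W_k$, and let $O$ be the set of its four
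corners. Then $\ew(\A,O)\geq k-4$.
\end{lemma}

\begin{proof}
An endomorphism sends adjacent vertices of $G_\A$ to adjacent or equal vertices. So if
it fixes the ends of a unique shortest path, it fixes the whole path.

Consider a horizontal or vertical path of $W_k$, with $r\leq2k-1$ edges. Every other
path of $W_k$ with the same ends has at least $r+1$ edges. Since
$r(1+\frac1{2k})L<(r+1)L$, the subdivided path is a unique shortest path of $G_\A$.
Hence an endomorphism that fixes $O$ fixes the first and the last column, then all
rows, and then all subdivided vertical edges. So $\A$ is its own $O$-core. Deleting
four vertices lowers treewidth by at most four. \qed
\end{proof}

An \emph{$m$-mesh}, for $m\geq2$, is the union of $m$ disjoint paths, its rows, and $m$
disjoint paths, its columns, with the following properties. Each row intersects each
column in a nonempty path, called a \emph{crossing}. Each row meets the columns in the
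order $1,\dots,m$ and begins and ends with a crossing, and the same holds with rows
and columns exchanged. The segments between consecutive crossings are the
\emph{connectors}. Crossings and connectors correspond to the vertices and edges of
the $m\times m$ grid, which we call the \emph{index grid}. Keeping $m'\geq2$ rows and
$m'$ columns, and trimming their ends, leaves an $m'$-mesh.

A subdivided wall contains a mesh of proportional order. So the polynomial grid theorem
of Chekuri and Chuzhoy~\cite{CC16} provides an absolute constant $\gamma$ such that
every graph of treewidth at least $m^\gamma$ contains an $m$-mesh.

\begin{lemma}\label{lem:balanced}
For every $k\geq2$ there is $c_k$ such that every graph $G$ with $n$ vertices that
contains an $m_0$-mesh with $m_0\geq c_k\log_2 n$ has a balanced subdivision of $W_k$
as a subgraph.
\end{lemma}

\begin{proof}
We find a mesh in which each single row or column is short compared with the whole.
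We draw $W_k$ on a few of its rows and columns, and then add to every edge a long
detour, of nearly the same length for all edges.

\smallskip
\emph{Step 1: a drawing.} There is $q=q(k)$ such that the grid with $2q$ rows and $q$
columns contains a subdivision $\Gamma$ of $W_k$ in which every subdivided edge uses a
\emph{middle edge}, that is, an edge between rows $q$ and $q+1$. To see this, take a
straight-line plane drawing of $W_k$ with no vertical edge. Choose two interior points
on each edge, all with distinct abscissae. For a suitable continuous piecewise linear
function $\varphi$, the homeomorphism $(x,y)\mapsto(x,y-\varphi(x))$ moves the two
points of each edge to heights $1$ and $-1$. The result is a polygonal plane drawing in
which every edge visits both sides of the horizontal axis. As degrees are at most $3$,
it can be traced in a sufficiently fine grid that has this axis between its two middle
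rows. Put
\[
\lambda=2k(3q+8),\qquad p=4q(\lambda+4),\qquad d=p+2q+2 .
\]

\emph{Step 2: a mesh with short rows and columns.} For $2\leq m\leq m_0$, let $\mu(m)$
be the least number of edges of an $m$-mesh in $G$. Then $1\leq\mu(m)\leq n^2$. Choose
$c_k$ so large that $m_0\geq2+d(2\log_2n+1)$. The values
$\mu(2),\mu(2+d),\mu(2+2d),\dots$ cannot more than double at every step, so
$\mu(m+d)\leq2\mu(m)$ for some $m\geq2$ with $m+d\leq m_0$.

Take an $(m+d)$-mesh with $T=\mu(m+d)$ edges, and put $\ell=T/p$. Drop its $p$ longest
rows and its $p$ longest columns. In the remaining $(m+2q+2)$-mesh $M$, every row and
every column has length at most $\ell$. Let $M^\circ$ be the $m$-mesh obtained from $M$
by dropping the first $q+1$ and the last $q+1$ rows and columns. It has at least
$\mu(m)\geq T/2$ edges. Exchanging rows and columns if necessary, we may assume that
the columns of $M^\circ$ have total length at least $T/4=q(\lambda+4)\ell$.

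From left to right, cut off $q$ \emph{blocks} of consecutive columns of $M^\circ$. Each
time, take the least odd number of columns whose total length in $M^\circ$ is at least
$(\lambda+2)\ell$. By minimality, a block has total length at most $(\lambda+4)\ell$.
So before each block is chosen, length at least $(\lambda+4)\ell$ is left. At most
$\ell$ of it is lost by insisting on an odd number of columns, and thus all $q$ blocks
exist.

\smallskip
\emph{Step 3: the detours.} We work in the index grid of $M$. Let $a=q+2$ and
$b=q+m+1$ be the first and the last row of $M^\circ$. The \emph{frame} consists of the
rows $1,\dots,q$, the rows $b+2,\dots,b+q+1$, and the $q$ columns of $M$ at which the
blocks begin. It contains a subdivided grid with $2q$ rows and $q$ columns, in which
we draw $\Gamma$.

For each edge of $W_k$, select one of the middle edges that it uses. Distinct edges
get distinct frame columns, and so distinct blocks. Let $c,\dots,c'$ be the columns of
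the block of an edge. Replace the part of its path from $(a,c)$ to $(b+1,c)$ as
follows. Go down column $c$ to row $b$, step right, go up to row $a$, step right, and
continue in this way. The number of columns is odd, so this ends at $(b,c')$. Then
step down to $(b+1,c')$ and follow row $b+1$ back to $(b+1,c)$. The new positions are
outside the frame and outside all other detours. So we still have a subdivision of
$W_k$ in the index grid.

Transfer it to $M$. Take the connectors that correspond to its edges and, inside each
crossing, the shortest subpath containing the ends of the chosen connectors. A
crossing is a path, and at most three chosen connectors end in it. The result is
therefore a subdivision of $W_k$ in $G$.

\smallskip
\emph{Step 4: the lengths.} The path that represents an edge of $W_k$ contains all the
columns of $M^\circ$ in its block, except possibly for edges lying in rows $a$ and $b$.
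Its length is thus at least $(\lambda+2)\ell-2\ell=\lambda\ell$. Each of its other
edges lies in one of the $3q$ rows and columns of the frame, in row $a$, $b$, or $b+1$,
or in column $c'$. Its length is thus at most
\[
(\lambda+4)\ell+(3q+4)\ell=\Bigl(1+\frac1{2k}\Bigr)\lambda\ell .
\]
Hence the subdivision is balanced, with $L=\lambda\ell$. \qed
\end{proof}

\subsection{Classes Closed under Subgraphs or Topological Minors}

\begin{theorem}\label{thm:closed}
Assume $\FPT\neq\Wone$, and let $\boA$ be a recursively enumerable class of structures
of bounded arity.
\begin{enumerate}
\item[(1)] If $\boA$ is closed under subgraphs and $\ECSP(\boA)$ is solvable in
output-polynomial time, then the structures in $\boA$ with $n$ elements have treewidth
$O(\log^\gamma n)$. The exponent $\gamma$ does not depend on $\boA$.
\item[(2)] If $\boA$ is closed under topological minors, then the following are
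equivalent: $\boA$ has bounded treewidth; $\ECSP(\boA)$ has a two-way memoryless
algorithm; it is solvable WPD; it is solvable in output-polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ECSP(\boA)$ be solvable in output-polynomial time. If $|S|\leq4$, then
$\A^\B[S]$ has at most $|B|^4$ members and can be listed in polynomial time. By
Proposition~\ref{prop:hard}, there is $k_0$ with $\ew(\A,S)\leq k_0$ for all
$\A\in\boA$ and $|S|\leq4$. Put $k=k_0+5$. By Lemma~\ref{lem:rigid}, no Gaifman graph
of $\boA$ is a balanced subdivision of $W_k$.

In case (1), no Gaifman graph of $\boA$ even has such a subgraph. By
Lemma~\ref{lem:balanced}, those with $n$ vertices contain no $m$-mesh with
$m\geq c_k\log_2n$. So their treewidth is $O(\log^\gamma n)$.

In case (2), note that $W_k$ is a balanced subdivision of itself. So it is not a
topological minor of any Gaifman graph of $\boA$. Having maximum degree $3$, it is not
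a minor of one either. Graphs that exclude a fixed planar minor have bounded
treewidth~\cite{RS86}. Conversely, bounded treewidth gives a two-way memoryless
algorithm by Theorem~\ref{thm:alg}, and the remaining implications hold by
definition. \qed
\end{proof}

The bound in (1) cannot be lowered to $o(\log n)$. In particular, (2) does not extend
to classes closed under subgraphs.

\begin{proposition}\label{prop:log}
There is a recursively enumerable class $\boA$ of structures with one binary relation
that is closed under subgraphs, has extension width at most $1$, and contains, for
infinitely many $n$, structures with $n$ elements and treewidth $\Omega(\log n)$. In
particular, $\ECSP(\boA)$ is solvable WPD.
\end{proposition}

\begin{proof}
Take any simple graph $H$ with edges $e_1,\dots,e_m$, and replace $e_i$ by a path of
length $2^i$. The result is bipartite, with the vertices of $H$ on one side. Orient all
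edges away from that side. Let $\boA$ consist of all substructures of the digraphs
obtained in this way. If $H$ is a cubic expander, the digraph has $O(2^m)$ vertices and
treewidth $\Omega(m)$.

Let $\CC$ be an $S$-core of some $\A\in\boA$, and suppose that $G_\CC-S$ has a cycle.
The cycle is a union of entire replacement paths. Let $P$ be the longest of them, and
let $Q$ be the rest of the cycle. Both have even length, and $Q$ is shorter, because
$\sum_{j<i}2^j<2^i$. Map $P$, with its ends fixed, to the walk that follows $Q$ and then
goes back and forth on its last edge. This preserves the two sides, and hence the
orientations. The inner vertices of $P$ are not in $S$ and have no neighbors outside
$P$. So, extending by the identity, we obtain an endomorphism of $\CC$ that fixes $S$
and is not surjective. This contradicts (F2). Thus $G_\CC-S$ is a forest, and
Theorem~\ref{thm:alg} applies with $\DM=\tw_1$. \qed
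\end{proof}

\subsection{The Role of Memory}

Finally, we show that Theorem~\ref{thm:main} does not extend to all polynomial-delay
algorithms. For $d,s\geq1$, let $\A_{d,s}$ have the elements $x_i$ and $y_{i,j}$, for
$1\leq i\leq s$ and $1\leq j\leq d$. Let $Y$ be the set of all $y_{i,j}$. The relations
are
\[
E_j=(Y\times Y)\cup\{(x_i,y_{i,j}) : 1\leq i\leq s\},\qquad 1\leq j\leq d .
\]
Put $\boA_d=\{\A_{d,s}: s\geq1\}$. An endomorphism that fixes all $x_i$ is the identity,
so $\ew(\A_{d,s})\geq ds-1$. Hence every $\boA_d$ has unbounded extension width. As
in~\cite{BDGM09,CS23}, the algorithms below use the solutions that come from
endomorphisms to pay for the others.

\begin{proposition}\label{prop:sun}
\begin{enumerate}
\item[(1)] $\ECSP(\boA_1)$ is solvable WPD, using exponential space.
\item[(2)] For every $d$, $\ECSP(\boA_d)$ is solvable in output-polynomial time.
\item[(3)] Under ETH, for all sufficiently large $d$, $\ECSP(\boA_d)$ is not solvable
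WPD.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $(c_1,\dots,c_p)\in B^p$ a \emph{clique} if all pairs $(c_i,c_{i'})$, including
those with $i=i'$, belong to all relations $E_j^\B$. A nonempty clique can be prolonged
by repeating an entry, so the cliques of a given length can be listed WPD by
backtracking. For $O=\emptyset$ it suffices to look for a clique of length one. In (1)
and (2) we therefore assume $O\neq\emptyset$.

\smallskip
(1) Write $y_i$ for $y_{i,1}$. Renumber so that $1,\dots,p$ are the indices $i$ with
$x_i\in O$ or $y_i\in O$. The set $\{x_i,y_i: i\leq p\}$ induces a retract. So the
solutions arise by choosing a clique $(c_1,\dots,c_p)$, sending $y_i$ to $c_i$ and
$x_i$ to an in-neighbor of $c_i$, and restricting to $O$. Let $\Sigma_j$ be the set of
solutions that arise with $x_i\mapsto c_i$ for all $i>j$. Then $\Sigma_0$ is in
bijection with the cliques of length $p$, and $\Sigma_p$ is the set of all solutions.
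If $x_j\notin O$, then $\Sigma_j=\Sigma_{j-1}$. Otherwise, $\Sigma_j$ consists of the
maps obtained from some $g\in\Sigma_{j-1}$ by replacing $g(x_j)$ with one of its
in-neighbors.

Explore the pairs $(j,g)$ with $g\in\Sigma_j$, and keep all pairs and solutions seen so
far in tries. One step takes a pair that has been seen but not yet processed or, if
there is none, the pair $(0,g)$ for the next $g\in\Sigma_0$. It generates the at most
$|B|$ pairs derived from it on the next level, if any. A step takes polynomial time.
After $t$ steps at least $t/(p+1)$ distinct solutions have been seen. So we can print a
new solution every $p+1$ steps, and the remaining ones when the exploration ends.

\smallskip
(2) Let $Y_0=(O\cap Y)\cup\{y_{i,j}: x_i\in O,\ j\leq d\}$. Then $O\cup Y_0$ induces a
retract, and $|Y_0|\leq d|O|$. Let $N$ be the number of solutions. Every clique of
length $|O|$, read as a map on $O$, is a solution. Hence there are at most $N^d$
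cliques of length $|Y_0|$. List them as maps on $Y_0$. For each of them, the admissible
values of the $x_i\in O$ form a Cartesian product with at most $N$ members. List these
products and remove duplicates.

\smallskip
(3) Under ETH there is $\varepsilon>0$ such that $3$-colorability of graphs with $\nu$
vertices cannot be decided in time $O(2^{\varepsilon\nu})$~\cite{IPZ01}. Suppose that
$\ECSP(\boA_d)$ is solvable with a delay of degree $c\geq1$, and put $s=2c$. Split the
vertices of a given graph evenly into $ds$ groups, indexed by the pairs $(i,j)$. Let
$B$ consist of elements $z_1,\dots,z_s$ and of the proper $3$-colorings of the
individual groups. Let $E_j^\B$ contain $(u,u)$ for each such coloring $u$, all pairs of
colorings of different groups whose union is proper, and $(z_i,u)$ for each $i$ and each
coloring $u$ of group $(i,j)$.

For $O=\{x_1,\dots,x_s\}$, the map $x_i\mapsto z_i$ is a solution of
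$(\A_{d,s},\B,O)$ exactly when the graph is $3$-colorable. We have
$|B|=O(3^{\nu/(ds)})$ and $\size{\B}=O(|B|^2)$. So all solutions can be listed in time
$O(|B|^{s+2c})=O(3^{2\nu/d})$. This is impossible once $3^{2/d}\leq2^\varepsilon$. \qed
\end{proof}

We leave open whether bounded extension width is necessary for algorithms with
polynomial delay and polynomial space.

\end{document}
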